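# Weight decay creates no arbitrarily bad local minima in ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The local minima of an unregularized ResNet with one arbitrarily deep residual branch are known to be no worse than the best linear model. Weight decay destroys this property, and we determine how much is lost. For the squared loss and whitened inputs of dimension at least two, every local minimum attains at least **one sixteenth** of the loss reduction attained by ridge regression. This holds for every residual branch, every number of outputs and every strength of decay, and the constant is optimal. With fewer outputs than inputs, we find the exact worst case at each strength of decay. For unwhitened inputs, the worst case under small decay is governed by the ratio of the two smallest eigenvalues of the input second moment. For any smooth convex loss, we also give a sharp threshold on the decay above which nothing is lost.

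## 1. Introduction

Residual networks (ResNets) were designed so that additional layers would not harm a shallower model (He, Zhang, Ren, & Sun, 2016). Several theorems support this design. Shamir (2018) proved that a scalar-valued ResNet with one residual branch has no local minimum worse than the best linear predictor. Kawaguchi and Bengio (2019) extended this to multiple outputs and identified the value of every local minimum. Later studies enlarged the class of reference models (Kawaguchi, Huang, & Kaelbling, 2019) and treated chains of blocks under geometric conditions (Chen, Lee, Garudadri, & Rao, 2021; Yun, Sra, & Jadbabaie, 2019).

These guarantees concern objectives with no penalty on the last two layers, whereas ResNets are usually trained with weight decay. Shamir (2018) gave a one-dimensional example in which weight decay creates a spurious local minimum, and Kawaguchi and Bengio (2019) cited this obstacle when setting regularization aside. Recent positive results for shallow ReLU networks use a separate, unpenalized linear skip, together with univariate inputs (Drabik et al., 2026) or Gaussian inputs and planar teachers (Zimmermann, Grillo, Balakin, & Loho, 2026).

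This paper asks *how bad* the local minima created by weight decay can be. To our knowledge, this question has not been studied. One might expect no guarantee at all, because the residual branch can cancel the skip connection and the penalty can then trap it there. This expectation is correct for one-dimensional inputs. We prove that it is wrong in every higher dimension, and we compute the worst case. Our arguments use only second-order conditions, so the guarantees also hold at the limit of gradient flow from almost every initialization.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_*$ for the nuclear norm.

### 2.1. Model

As in Kawaguchi and Bengio (2019), the output of the network is

$$h=Wu,\qquad u=x+Vz(x,\theta),$$

where $W\in\mathbb R^{d_y\times d_x}$ and $V\in\mathbb R^{d_x\times d_z}$. The residual branch $z=z(x,\theta)$ may have any depth and any activation functions. The vector $x$ may be a raw input or a fixed feature vector. Let $\Sigma=\mathbb E[xx^\top]$, with eigenvalues in *increasing* order $\sigma_1\le\dots\le\sigma_{d_x}$. We call the inputs *whitened* if $\Sigma=\sigma I$ with $\sigma>0$.

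### 2.2. Optimization problem

Let $L(W,V,\theta)=\mathbb E[\ell(h,y)]$. We study the objective

$$F(W,V,\theta)=L(W,V,\theta)+\frac\lambda2\|W\|^2+\frac\nu2\|V\|^2+\Omega(\theta),$$

where $\lambda\ge0$, $\nu>0$, and $\Omega$ is arbitrary. Standard weight decay has $\lambda=\nu$. The following assumption is in force throughout.

**Assumption A1.** For every $y$, the map $h\mapsto\ell(h,y)$ is convex with a $\beta$-Lipschitz gradient. The vectors $x$, $z(x,\theta)$ and $\nabla\ell(0,y)$ are square integrable, and $\ell(0,y)$ is integrable.

The integrability conditions hold on every finite dataset. The squared loss $\frac12\|h-y\|^2$ has $\beta=1$, and the softmax cross-entropy loss has $\beta=1/2$.

For a feature vector $\phi$, define the value of the best regularized linear model on $\phi$, and its *gain* over the zero predictor, by

$$J[\phi]=\inf_R\Big\{\mathbb E[\ell(R\phi,y)]+\frac\lambda2\|R\|^2\Big\},\qquad G[\phi]=\mathbb E[\ell(0,y)]-J[\phi].$$

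Since $F$ is convex in $W$, every point that is stationary in $W$ satisfies

$$J[u]=L(W,V,\theta)+\frac\lambda2\|W\|^2 .$$

Thus a lower bound on $G[u]$ in terms of $G[x]$ bounds the training loss. It also compares the learned representation with the input under one and the same criterion.

### 2.3. Background

**Proposition 1** (Kawaguchi & Bengio, 2019). *If $d_y\le\min(d_x,d_z)$, every local minimum of the unregularized objective $L$ satisfies*

$$L(W,V,\theta)=\inf_{R_1,R_2}\mathbb E[\ell(R_1x+R_2z,y)].$$

Hence $G[u]\ge G[x]$ without weight decay. At the other extreme, $\nu=\infty$ forces $V=0$ and gives $G[u]=G[x]$. Our results describe the range in between.

## 3. Main results

Section 3.1 identifies when weight decay costs nothing. Section 3.2 determines the cost for the squared loss, and Section 3.3 applies these results to training.

### 3.1. Result for arbitrary smooth convex loss

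**Theorem 1.** *Let $d_y<d_x$, $\lambda>0$ and $\Lambda=\max(\lambda,\beta\sigma_{d_y+1})$. Every local minimum of $F$ satisfies*

$$J[u]\le\inf_{R_1,R_2}\Big\{\mathbb E[\ell(R_1x+R_2z,y)]+\frac{\Lambda^2}{2\lambda}\|R_1\|^2+\sqrt{2\nu\Lambda}\,\|R_2\|_*\Big\}.$$

*In particular, if $\lambda\ge\beta\sigma_{d_y+1}$, then $J[u]\le J[x]$.*

The term in $R_2$ is the regularized counterpart of the further improvement through $z$ in Proposition 1.

**Remark 1** (*On the threshold*). The condition $\lambda\ge\beta\sigma_{d_y+1}$ asks only for $d_y+1$ input directions of small second moment. Padding $x$ with $d_y+1$ zeros ensures it for every $\lambda>0$. If $\mathbb E\|x\|^2\le1$, it holds whenever $d_x\ge d_y+\beta/\lambda$. By Theorem 3 below, the threshold is exact for the squared loss with whitened inputs.

### 3.2. Results for squared loss

The next theorem has no condition on the number of outputs, and it does not degenerate as the decay tends to zero.

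**Theorem 2.** *Let $\ell$ be the squared loss.*

*(i) If $d_x\ge2$ and the inputs are whitened, every local minimum of $F$ satisfies*

$$G[u]\ge\frac1{16}\,G[x].$$

*(ii) If $d_x\ge2$ and $\sigma_1+\lambda>0$, every local minimum of $F$ satisfies*

$$G[u]\ge\frac{G[x]}{(3+\sqrt{1+3\kappa})^2},\qquad\kappa=\frac{\sigma_2+\lambda}{\sigma_1+\lambda}.$$

*If $d_y=1$, the denominator can be replaced by $(2+\sqrt{1+3\kappa})^2$.*

*(iii) Fix $d_y\ge1$ and $\Sigma\succ0$. Let $c>(2+\sqrt{1+3\sigma_2/\sigma_1})^{-2}$ if $d_x\ge2$, and let $c>0$ if $d_x=1$. For all sufficiently small $\lambda\ge0$ and all $\nu>0$, there are a dataset with second moment $\Sigma$, a residual branch, and a strict local minimum with $G[u]<c\,G[x]$.*

Part (iii) shows that $1/16$ is optimal for every $d_x\ge2$ and $d_y\ge1$, even when $\lambda=\nu$. For a general $\Sigma\succ0$ and vanishing $\lambda$, parts (ii) and (iii) give the exact worst case when $d_y=1$. For every $d_y$, they show that the worst case is asymptotic to $\sigma_1/(3\sigma_2)$ as $\sigma_2/\sigma_1\to\infty$. The bounds involve none of the larger eigenvalues.

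**Remark 2** (*On other losses*). If $\ell$ is also $\alpha$-strongly convex in $h$, our proof gives part (i) with the constant $(1+3\beta/\alpha)^{-2}$.

With fewer outputs than inputs, we can determine the entire transition from $1/16$ to $1$.

**Theorem 3.** *Let $\ell$ be the squared loss, $\Sigma=\sigma I\succ0$ and $d_y<d_x$. Every local minimum of $F$ satisfies $G[u]\ge\rho(\lambda/\sigma)\,G[x]$, where*

$$\rho(t)=\begin{cases}(t+\frac14)^2,&0\le t\le\frac14,\\[2pt] t,&\frac14\le t\le1,\\[2pt] 1,&t\ge1.\end{cases}$$

*For every choice of $\sigma,\lambda,\nu$ and $1\le d_y<d_x$, no larger constant is valid for all datasets and residual branches.*

### 3.3. Result for gradient flow

Without regularization, the parameters can diverge, so a guarantee at local minima need not apply to training (Shamir, 2018). Weight decay removes this difficulty.

**Corollary 1.** *Consider a finite dataset, $\lambda>0$, and $\Omega$ a positive multiple of $\|\theta\|^2$. Suppose that $\ell\ge0$ is real analytic in $h$ and that $z$ is real analytic in $\theta$. From Lebesgue-almost every initialization, gradient flow on $F$ converges to a point satisfying the bounds of Theorems 1, 2(i), 2(ii) and 3, under their respective hypotheses.*

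All of $W$, $V$ and $\theta$ are trained here, and no over-parameterization is required.

## 4. Proof idea and additional results

Fix a point $(W,V,\theta)$. With the column vector $D=\nabla_h\ell(h,y)$, define

$$A=\mathbb E[Dx^\top]+\lambda W,\qquad B=\mathbb E[Dz^\top],\qquad\Gamma=BB^\top/\nu\succeq0.$$

Let $\bar\Sigma=\beta\Sigma+\lambda I$, with eigenvalues $\bar\sigma_j=\beta\sigma_j+\lambda$.

**Lemma 1** (*Necessary conditions*). *Every local minimum of $F$ satisfies*

$$A+BV^\top=0,\qquad W^\top B+\nu V=0,\tag{1}$$

*and, for all $P\in\mathbb R^{d_y\times d_x}$ and $Z\in\mathbb R^{d_x\times d_z}$,*

$$Q(P,Z):=\beta\,\mathbb E\|Pu+WZz\|^2+\lambda\|P\|^2+2\langle B,PZ\rangle+\nu\|Z\|^2\ge0.\tag{2}$$

We call a point *stable* if it satisfies (1) and (2). All our guarantees are proved for stable points. Eq. (1) implies

$$A=\Gamma W,\qquad N:=W^\top A=\nu VV^\top\succeq0.\tag{3}$$

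**Lemma 2** (*Gradient along the branch*). *If $d_y<d_x$, every stable point satisfies $\Gamma\preceq\bar\sigma_{d_y+1}I$.*

**Lemma 3** (*Gradient along the skip connection*). *Let $d_x\ge2$ and $\bar\sigma_1>0$. Put*

$$a=\|A\bar\Sigma^{-1/2}\|,\qquad n=\big(\beta\,\mathbb E\|h\|^2+\lambda\|W\|^2\big)^{1/2},\qquad r=\sqrt{1+3\bar\sigma_2/\bar\sigma_1}.$$

*Every stable point satisfies $a\le(2+r)n$. If the inputs are whitened or $d_y=1$, it satisfies $a\le(1+r)n$.*

**Lemma 4** (*A family of local minima*). *Let $\ell$ be the squared loss, and fix $d_y\ge1$ and $\Sigma$ with $\sigma_1=1$. Let $p,\epsilon,\gamma>0$ satisfy $\gamma<\sigma_2$ (a condition omitted if $d_x=1$) and*

$$(\gamma+2\lambda-p)^2<(p^2+\epsilon^2+\lambda)(1+4\lambda+3\gamma).\tag{4}$$

*For every $\nu>0$, there are $2d_x$ data points with second moment $\Sigma$, a fixed branch with $d_z=1$, and a local minimum with positive definite Hessian at which*

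$$\frac{G[u]}{G[x]}=\frac{(1+\lambda)(p^2+\epsilon^2+\lambda)}{(p+\gamma)^2}.\tag{5}$$

### 4.1. Proof overview of lemmas

Lemma 2 perturbs $V$ along the kernel of $W$. This idea is taken from Kawaguchi and Bengio (2019), and it parallels the rank-deficiency arguments for matrix factorization (Bach, Mairal, & Ponce, 2008; Burer & Monteiro, 2005).

Lemma 3 is the main step, and it must work even when $W$ has no kernel. We perturb $V$ by $TV$ for a square matrix $T$. Because $Vz=u-x$, the unknown branch then disappears from (2). In a basis adapted to both $x$ and $u$, symmetric matrices $T$ constrain individual coordinates and antisymmetric matrices constrain pairs. For whitened inputs, at most one coordinate can violate the desired bound, and a second coordinate makes up the excess.

In Lemma 4, the branch overshoots and reverses the sign of one input coordinate. The constant $1/16$ arises as this coordinate of $u$ approaches $-x_1/3$.

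### 4.2. Proof overview of theorems

The pair $(A,B)$ is the gradient of a convex objective for linear models on $(x,z)$. It vanishes in the setting of Proposition 1. Here Lemmas 2 and 3 bound it, and convexity yields Theorems 1 and 2. For whitened inputs we have $a\le3n$, which gives $16=(1+3)^2$. Theorem 3 combines the two kinds of perturbation.

## 5. Conclusion

Weight decay can make a local minimum of a ResNet worse than a regularized linear model. For the squared loss and whitened inputs of dimension at least two, it reduces the gain by a factor of at most sixteen, and this factor is sharp. For any smooth convex loss, it costs nothing when $d_y+1$ input directions have a small enough second moment.

For unwhitened inputs and multiple outputs, a gap remains between the constants $2$ and $3$ in Theorem 2. For the cross-entropy loss below the threshold, Theorem 1 compares with a more strongly regularized linear model, and we do not claim a constant fraction of the gain.

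## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Replacing $(W,V)$ by $(W+tP,V+tZ)$ changes $h$ by $t(Pu+WZz)+t^2PZz$. By Assumption A1, $F$ changes by at most

$$t\langle A+BV^\top,P\rangle+t\langle W^\top B+\nu V,Z\rangle+\frac{t^2}2Q(P,Z)+O(|t|^3).$$

At a local minimum, this is nonnegative for small $t$ of either sign. This gives (1) and (2). □

For the squared loss this expansion is an equality, so $Q$ is the Hessian form in $(W,V)$. For any twice differentiable loss, $Q$ is at least the Hessian form.

**Proof of Lemma 2.** The span of the first $d_y+1$ eigenvectors of $\Sigma$ contains a unit vector $q$ with $Wq=0$. By (1), $V^\top q=0$, so $q^\top u=q^\top x$. For a unit vector $\xi\in\mathbb R^{d_y}$, take $P=\xi q^\top$ and $Z=-q\xi^\top B/\nu$. Then $WZ=0$, and (2) becomes

$$0\le q^\top\bar\Sigma q-2\xi^\top\Gamma\xi+\xi^\top\Gamma\xi\le\bar\sigma_{d_y+1}-\xi^\top\Gamma\xi.\qquad□$$

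**Proof of Lemma 3.** Write $d=d_x$ and $\kappa=\bar\sigma_2/\bar\sigma_1$.

*Step 1: eliminating the branch.* We use the standard representation of a ridge penalty as input noise (Bishop, 1995). Let $\zeta$ be an independent standard Gaussian vector, and put

$$\bar x=\sqrt\beta\,x+\sqrt\lambda\,\zeta,\qquad\bar u=\sqrt\beta\,u+\sqrt\lambda\,\zeta,\qquad\bar U=\mathbb E[\bar u\bar u^\top].$$

Then $\mathbb E[\bar x\bar x^\top]=\bar\Sigma$ and $\mathbb E\|W\bar u\|^2=n^2$.

For $S\in\mathbb R^{d_y\times d}$ and $T\in\mathbb R^{d\times d}$, take $P=S-WT$ and $Z=TV$. Then $Pu+WZz=Su-WTx$. By (1) and (3),

$$\langle B,PZ\rangle=-\langle A,ST\rangle+\operatorname{tr}(NT^2),\qquad\nu\|Z\|^2=\operatorname{tr}(TNT^\top).$$

Hence (2) gives

$$\mathbb E\|S\bar u-WT\bar x\|^2-2\langle A,ST\rangle+\Phi(T)\ge0,\tag{A.1}$$

where $\Phi(T)=2\operatorname{tr}(NT^2)+\operatorname{tr}(TNT^\top)$. For symmetric $T$ we have $\Phi(T)=3\operatorname{tr}(TNT^\top)$. For antisymmetric $T$ we have $\Phi(T)=-\operatorname{tr}(TNT^\top)\le0$.

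*Step 2: an adapted basis.* Let $o_1,\dots,o_d$ be orthonormal eigenvectors of $\bar\Sigma^{1/2}\bar U\bar\Sigma^{1/2}$, with eigenvalues $0\le v_1\le\dots\le v_d$. Define the dual bases $f_i=\bar\Sigma^{-1/2}o_i$ and $f_i^*=\bar\Sigma^{1/2}o_i$.

The random variables $\hat x_i=f_i^\top\bar x$ are orthonormal. The variables $\hat u_i=f_i^{*\top}\bar u$ are orthogonal, with $\mathbb E[\hat u_i^2]=v_i$. Put

$$w_i=Wf_i,\quad a_i=Af_i,\quad n_i=\sqrt{v_i}\,\|w_i\|,\quad k_i=\|f_i\|^2f_i^\top Nf_i,\quad c_{ij}=\mathbb E[\hat u_i\hat x_j].$$

Since $W\bar u=\sum_iw_i\hat u_i$, we have $n^2=\sum_in_i^2$. Also $a^2=\sum_i\|a_i\|^2$, and Bessel's inequality gives $\sum_jc_{ij}^2\le v_i$.

Take $S=\xi f_i^{*\top}$ and $T=f_if_i^\top$ in (A.1). For every $\xi\in\mathbb R^{d_y}$,

$$v_i\|\xi\|^2-2\xi^\top(a_i+c_{ii}w_i)+\|w_i\|^2+3k_i\ge0.$$

Therefore, including when $v_i=0$,

$$\|a_i+c_{ii}w_i\|^2\le v_i(\|w_i\|^2+3k_i).\tag{A.2}$$

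For $i\ne j$, take instead $S=\xi f_j^{*\top}$ and $T=T_{ij}:=f_jf_i^\top-f_if_j^\top$. Then $ST=\xi f_i^\top$ and $WT\bar x=w_j\hat x_i-w_i\hat x_j$. The same argument gives

$$\|a_i+c_{ji}w_j-c_{jj}w_i\|^2\le v_j\big[\|w_i\|^2+\|w_j\|^2+\Phi(T_{ij})\big].\tag{A.3}$$

The choice $\xi=0$ shows that the bracket is nonnegative.

*Step 3: whitened inputs.* Here $r=2$, and the $f_i$ are orthogonal with equal norms. Thus $\Phi(T_{ij})=-k_i-k_j$. With $\eta_i=\|w_i\|^2-k_i$, the bracket in (A.3) equals $\eta_i+\eta_j\ge0$. In particular, at most one $\eta_i$ is negative.

The right side of (A.2) is $4n_i^2-3v_i\eta_i$. Using $\|b+b'\|^2\le\frac32\|b\|^2+3\|b'\|^2$, we get

$$\|a_i\|^2\le6n_i^2-\tfrac92v_i\eta_i+3c_{ii}^2\|w_i\|^2\le9n_i^2-\tfrac92v_i\eta_i.\tag{A.4}$$

*Case of $\eta_d\ge0$.* If some $\eta_i<0$, then $v_i\eta_i+v_d\eta_d\ge v_i(\eta_i+\eta_d)\ge0$. Hence $\sum_iv_i\eta_i\ge0$, and summing (A.4) gives $a^2\le9n^2$.

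*Case of $\eta_d<0$.* Now $\eta_i>0$ for all $i<d$. Apply (A.3) with $(i,j)=(d,1)$. Since $c_{11}^2\le v_1\le v_d$,

$$\|a_d\|^2\le3v_1\eta_1+3c_{1d}^2\|w_1\|^2+3n_d^2.$$

Add the first inequality of (A.4) for $i=1$, and use $c_{11}^2+c_{1d}^2\le v_1$. This yields

$$\|a_1\|^2+\|a_d\|^2\le9n_1^2+3n_d^2.$$

The remaining indices satisfy $\|a_i\|^2\le9n_i^2$ by (A.4). So $a\le3n$ in both cases.

*Step 4: one output.* By (3) and Lemma 2, $f_i^\top Nf_i=w_i^\top\Gamma w_i\le\bar\sigma_2\|w_i\|^2$. Since $\|f_i\|^2\le1/\bar\sigma_1$, we have $k_i\le\kappa\|w_i\|^2$. Then (A.2) gives $\|a_i\|\le(1+r)n_i$ for every $i$.

*Step 5: the general case.* For $i\ge2$, apply (A.3) with $j=i-1$. We have $\Phi(T_{ij})\le0$, and the Cauchy–Schwarz inequality gives

$$\|c_{ji}w_j-c_{jj}w_i\|^2\le v_j(\|w_i\|^2+\|w_j\|^2).$$

As $v_j\le v_i$, it follows that $\|a_i\|^2\le4(n_i^2+n_{i-1}^2)$. Summing,

$$\sum_{i\ge2}\|a_i\|^2\le8n^2-4n_1^2.\tag{A.5}$$

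To bound $a_1$, choose a unit vector $q\perp f_1$ in the span of the first two eigenvectors of $\bar\Sigma$. Put $q'=\bar\Sigma^{1/2}q$ and $T=qf_1^\top-f_1q^\top$. The matrix $\bar\Sigma^{1/2}T\bar\Sigma^{1/2}=q'o_1^\top-o_1q'^\top$ has operator norm at most $\|q'\|\le\sqrt{\bar\sigma_2}$. Also, $T^\top T\succeq f_1f_1^\top$. Thus (A.1) with $S=0$ gives

$$f_1^\top Nf_1\le\operatorname{tr}(TNT^\top)\le\|WT\bar\Sigma^{1/2}\|^2\le\bar\sigma_2\|W\bar\Sigma^{-1/2}\|^2=\bar\sigma_2\sum_i\|w_i\|^2.$$

Since $v_1$ is the smallest $v_i$, this implies $v_1k_1\le\kappa n^2$. By (A.2), $\|a_1\|\le n_1+rn$. Together with (A.5) and $r\ge2$,

$$a^2\le(n_1+rn)^2+8n^2-4n_1^2\le(r^2+2r+8)n^2\le(r+2)^2n^2.\qquad□$$

**Proof of Lemma 4.** After an orthogonal change of coordinates, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{d_x})$. Let $x$ be uniform on the points $\pm\sqrt{d_x\sigma_j}\,e_j$. The functions $x_1$ and $|x_1|$ are orthonormal, and different coordinates of $x$ have disjoint supports. Put $g=\gamma+\lambda$, $w=\sqrt{\nu/g}$, and

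$$z=-(1+p)x_1+\epsilon|x_1|,\qquad V=e_1,\qquad W=w\,e_1e_1^\top,$$

$$y=w\Big(-(p+\gamma)x_1+\Big(\epsilon-\frac{p\gamma-\lambda}\epsilon\Big)|x_1|\Big)e_1.\tag{A.6}$$

Then $u_1=-px_1+\epsilon|x_1|$ and $u_j=x_j$ for $j\ge2$. Moreover,

$$D=w\Big(\gamma x_1+\frac{p\gamma-\lambda}\epsilon|x_1|\Big)e_1,\qquad A=gw\,e_1e_1^\top,\qquad B=-gw\,e_1.$$

So (1) holds.

We now check that the Hessian form $Q$ is positive definite. The rows of $P$ after the first contribute a separate positive definite form, because $\mathbb E[uu^\top]\succ0$. Write the first row of $P$ as $w(s_1,\dots,s_{d_x})$ and write $Z=(t_1,\dots,t_{d_x})^\top$. With $s=s_1+t_1$, the rest of $Q/w^2$ is

$$(p^2+\epsilon^2+\lambda)s^2-2(\gamma+2\lambda-p)st_1+(1+4\lambda+3\gamma)t_1^2+\sum_{j\ge2}\big[(\sigma_j-\gamma)s_j^2+g(s_j-t_j)^2\big].$$

This is positive definite by (4) and $\gamma<\sigma_2$.

Finally, $\mathbb E[y_1u_1]=w(p^2+\epsilon^2+\lambda)$ and $\mathbb E[y_1x_1]=-w(p+\gamma)$. Solving the two ridge regressions gives

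$$2G[u]=w^2(p^2+\epsilon^2+\lambda),\qquad2G[x]=\frac{w^2(p+\gamma)^2}{1+\lambda}.\qquad□$$

## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** Put $A_0=\mathbb E[Dx^\top]=(\Gamma-\lambda I)W$. By Lemma 2, $\|A_0\|\le\Lambda\|W\|$, and $B$ has operator norm at most $\sqrt{2\nu\Lambda}$. By (1), $\langle A_0,W\rangle+\langle B,WV\rangle=-\lambda\|W\|^2$. Convexity therefore gives

$$\begin{aligned}\mathbb E[\ell(R_1x+R_2z,y)]&\ge L+\langle A_0,R_1-W\rangle+\langle B,R_2-WV\rangle\\&\ge L+\lambda\|W\|^2-\Lambda\|W\|\|R_1\|-\sqrt{2\nu\Lambda}\,\|R_2\|_*\\&\ge J[u]-\frac{\Lambda^2}{2\lambda}\|R_1\|^2-\sqrt{2\nu\Lambda}\,\|R_2\|_*.\end{aligned}$$

The last claim follows with $\Lambda=\lambda$ and $R_2=0$. □

**Proof of Theorem 2 and Remark 2.** Let $\ell$ be $\alpha$-strongly convex, and put $\tau=\alpha/\beta\le1$. The squared loss has $\tau=1$. Define a function and a seminorm by

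$$f(R_1,R_2)=\mathbb E[\ell(R_1x+R_2z,y)]+\frac\lambda2\|R_1\|^2,\qquad|(R_1,R_2)|^2=\beta\,\mathbb E\|R_1x+R_2z\|^2+\lambda\|R_1\|^2.$$

At $M=(W,WV)$, we have $f(M)=J[u]$, $|M|=n$ and $\nabla f(M)=(A,B)$. By (1), $\langle\nabla f(M),M\rangle=0$. Strong convexity thus gives

$$f(R,0)\ge J[u]+\langle A,R\rangle+\frac\tau2|(R,0)-M|^2,$$

with equality for the squared loss. Taking $R=0$ shows that $G[u]\ge\tau n^2/2$, again with equality for the squared loss.

For general $R$, put $t=|(R,0)|=\|R\bar\Sigma^{1/2}\|$. Then

$$f(R,0)\ge J[u]-at+\frac\tau2(t-n)^2\ge J[u]-an-\frac{a^2}{2\tau}.$$

Consequently, any bound $a\le Kn$ implies

$$G[x]\le G[u]+\Big(K+\frac{K^2}{2\tau}\Big)n^2\le\Big(1+\frac K\tau\Big)^2G[u].$$

Lemma 3 now proves (i), (ii) and Remark 2.

For (iii), the substitution

$$(x,z,W,\lambda)\mapsto(x/\sqrt{\sigma_1},\ z/\sqrt{\sigma_1},\ \sqrt{\sigma_1}\,W,\ \lambda/\sigma_1)\tag{B.1}$$

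preserves $F$ and both gains, so we may assume $\sigma_1=1$. In Lemma 4, take $p=\gamma/(1+\sqrt{1+3\gamma})$. Then $(\gamma-p)^2=p^2(1+3\gamma)$, so (4) holds at $\lambda=0$ for every $\epsilon>0$. As $\epsilon\to0$, the ratio (5) at $\lambda=0$ tends to $(2+\sqrt{1+3\gamma})^{-2}$.

Choose $\gamma<\sigma_2$ close to $\sigma_2$, or large if $d_x=1$, and then choose $\epsilon$ so that the ratio is less than $c$. This strict inequality and (4) persist for small $\lambda$, and neither involves $\nu$. □

**Proof of Theorem 3.** By (B.1), assume $\sigma=1$. Put $C=\mathbb E[yx^\top]$, so that

$$2G[x]=\frac{\|C\|^2}{1+\lambda},\qquad2G[u]=n^2.$$

The case $\lambda=0$ is Theorem 2(i), and the case $\lambda\ge1$ follows from Theorem 1. For $\frac14\le\lambda\le1$, Theorem 1 with $\Lambda=1$ and $R_2=0$ gives $2G[u]\ge\|C\|^2/(1+1/\lambda)=2\lambda G[x]$.

Now let $0<\lambda<\frac14$. By Lemma 2, the eigenvalues of $\Gamma-\lambda I$ lie in $[-\lambda,1]$. Let $\Pi$ be the orthogonal projection onto its positive eigenspaces. With $A_0=(\Gamma-\lambda I)W$, put

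$$b=\|\Pi A_0\|\le\|\Pi W\|,\qquad p=\sqrt{n^2-\lambda b^2}.$$

*Step 1: $b\le(3+4\lambda)p$.* Assume $b>0$. Put $R=\Pi A_0/b$ and $\omega=\langle R,W\rangle$. Since $0\preceq\Pi(\Gamma-\lambda I)\preceq I$, we have $\omega\ge b$.

Let $T=\bar U^{1/2}$, which is invertible as $\lambda>0$, and let $S=RT^{-1}$. Then

$$\mathbb E\|S\bar u\|^2=1,\qquad\|WT\|=n,\qquad\langle S,WT\rangle=\omega,\qquad\langle A,ST\rangle=b+\lambda\omega.$$

Also, $\mathbb E\|WT\bar x\|^2=(1+\lambda)n^2$, and Lemma 2 gives $\Phi(T)\le3(1+\lambda)n^2$. Apply (A.1) to $(tS,T)$ and minimize over $t\in\mathbb R$. This gives

$$b+2\lambda\omega+\mathbb E[(Su)^\top WTx]\le2\sqrt{1+\lambda}\,n.$$

Since $\mathbb E\|Su\|^2=1-\lambda\|S\|^2$ and $\omega\le\|S\|n$,

$$\big|\mathbb E[(Su)^\top WTx]\big|\le n\sqrt{1-\lambda\|S\|^2}\le\sqrt{n^2-\lambda\omega^2}\le p.$$

Therefore $(1+2\lambda)b-p\le2\sqrt{(1+\lambda)(p^2+\lambda b^2)}$. If the left side is negative, the claim is immediate. Otherwise it follows from the identity

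$$4(1+\lambda)(p^2+\lambda b^2)-\big((1+2\lambda)b-p\big)^2=\big((3+4\lambda)p-b\big)(p+b).\tag{B.2}$$

*Step 2: bounding $\|C\|$.* Define $p_1,p_2\ge0$ by

$$p_1^2=\mathbb E\|\Pi h\|^2,\qquad p_2^2=\mathbb E\|(I-\Pi)h\|^2+\lambda\|(I-\Pi)W\|^2.$$

Then $p_1^2+p_2^2=n^2-\lambda\|\Pi W\|^2\le p^2$. Since $C=\mathbb E[hx^\top]-A_0$, the Bessel and Cauchy–Schwarz inequalities give

$$\|\Pi C\|\le p_1+b,\qquad\|(I-\Pi)C\|\le\big(\mathbb E\|(I-\Pi)h\|^2\big)^{1/2}+\lambda\|(I-\Pi)W\|\le\sqrt{1+\lambda}\,p_2.$$

Hence

$$\|C\|^2\le(p_1+b)^2+(1+\lambda)(p^2-p_1^2).\tag{B.3}$$

If $p=0$, then $b=0$ and $C=0$, and there is nothing to prove. Assume $p>0$.

If $b<\lambda p$, then (B.3) gives $\|C\|^2\le(1+\lambda)(2+\lambda)n^2$. Thus $G[u]\ge G[x]/4\ge\rho(\lambda)G[x]$.

If $b\ge\lambda p$, the right side of (B.3) is nondecreasing in $p_1\in[0,p]$, so $\|C\|\le p+b$. With $t=b/p$, we obtain

$$G[u]\ge\frac{(1+\lambda)(1+\lambda t^2)}{(1+t)^2}\,G[x].$$

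The factor decreases on $[0,1/\lambda]$, and Step 1 gives $t\le3+4\lambda\le1/\lambda$. Because $1+\lambda(3+4\lambda)^2=(1+\lambda)(1+4\lambda)^2$, its value at $t=3+4\lambda$ is $(\lambda+\frac14)^2$. This proves the lower bound.

*Step 3: optimality.* For $\lambda\ge1$, take $z=0$, $V=0$, and the ridge solution $W$ on any dataset with $G[x]>0$.

For $0\le\lambda<1$, take $p=\max\{\lambda,1/(3+4\lambda)\}$ in Lemma 4. By (B.2) with $b=1$, condition (4) holds at $\gamma=1$ for every $\epsilon>0$. It therefore holds for $\gamma<1$ close enough to $1$. Letting $\gamma\to1$ and then $\epsilon\to0$, the ratio (5) tends to

$$\frac{(1+\lambda)(p^2+\lambda)}{(1+p)^2}=\rho(\lambda).\qquad□$$

**Proof of Corollary 1.** We use two published results.

- Every bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz's theorem; see Absil, Mahony, & Andrews, 2005).
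- For a $C^1$ map with everywhere nonsingular Jacobian, the points whose iterates converge to a fixed point having a Jacobian eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

Since $F$ is analytic and coercive, every trajectory converges to a critical point. The time-one map of the flow is $C^1$ with nonsingular Jacobian. At a critical point, this Jacobian equals $\exp(-\nabla^2F)$. Hence, for almost every initialization, the Hessian at the limit is positive semidefinite. Such a limit is stable, and the proofs above apply to it. □

## Appendix C. On the extremal examples

The examples in Lemma 4 use one fixed piecewise linear unit as the branch. Their labels scale with $\sqrt\nu$. Thus the sharpness statements concern the worst dataset and branch for each strength of decay, rather than one fixed problem as the decay vanishes. As the ratio approaches $1/16$, the part of the labels in (A.6) that is orthogonal to $x$ becomes dominant.

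A large loss of gain occurs even for exactly linear labels. Take $\Sigma=I$, $\lambda=0$, $p=0.15$, $\gamma=0.9$ and $\epsilon^2=p\gamma$. Then $y=-1.05\,w\,x_1e_1$, condition (4) reads $0.5625<0.58275$, and the ratio (5) equals $1/7$. Linear regression has zero error, while this strict local minimum has $6/7$ of the error of the zero predictor.

The same example explains why $J[u]$ omits the penalty on $V$. At this local minimum $F=0.9225\,w^2$, whereas $F=0.55125\,w^2$ at $W=0$, $V=0$. A gain measured with the full objective can therefore be negative.
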